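\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,a4wide}

\newcommand{\cC}{{\cal C}}
\newcommand{\cR}{{\cal R}}
\newcommand{\Pe}{P_{\rm e}}
\newcommand{\Rc}{R_{\rm crit}}
\newcommand{\Ec}{E_{\rm crit}}
\newcommand{\bP}{{\mathbf P}}
\newcommand{\bE}{{\mathbf E}}
\newcommand{\sK}{{\sf K}}
\newcommand{\sE}{{\sf E}}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\sect}[1]{\bigskip\begin{center}{\large\bf #1}\end{center}}
\newcommand{\eop}{$\qquad\blacktriangle$\medskip}

\begin{document}

\begin{center}
{\large\bf RELIABILITY FUNCTION BELOW THE CRITICAL RATE:\\
GAUSSIAN CHANNEL WITH LIST DECODING}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quotation}
Equal-energy codes for the Gaussian channel are decoded into a list of
fixed size $L$. For every $L$ and every signal-to-noise ratio, the
reliability function is found exactly on an explicit interval below the
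critical rate, and is bounded above at lower rates. For $L=1$ both the
interval and the bound strictly improve those of Burnashev. For a fixed
signal-to-noise ratio and $L\to\infty$, the interval contains all but a
fraction $O(1/L)$ of the rates below the critical one, and its left end
is within a factor $2+o(1)$ of the lowest rate at which the same formula
can hold.
\end{quotation}

\sect{\S\;1. Introduction and main results}

A word $x\in{\mathbb R}^n$ is transmitted and $y=x+\xi$ is received,
where $\xi$ is a standard Gaussian vector. By an $(R,A,n)$-code we mean
a set $\cC=\{x_1,\ldots,x_M\}$ of $M=\lceil e^{Rn}\rceil$ equiprobable
words on the sphere $\|x\|^2=An$. The decoder outputs $L$ codewords,
where $L\ge1$ does not depend on $n$. It errs if the transmitted word is
not among them. Let $\Pe(\cC)$ be the error probability of the best such
decoder, and define the reliability function
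$$
E_L(R,A)=\limsup_{n\to\infty}\frac1n\ln\frac1{\inf_{\cC}\Pe(\cC)}\,,
$$
with the infimum over $(R,A,n)$-codes. Ordinary decoding is the case
$L=1$.

Put
\begin{equation}\label{defG}
r(s)=-\frac12\ln(1-s),\qquad
G(s)=\frac{AL(1-s)}{2(L+1)}+Lr(s)-\frac12\ln(1+Ls).
\end{equation}
The function $G$ decreases on $(-1/L,\tau]$ and increases on $[\tau,1)$,
where $\tau=\tau(A,L)\in(0,1)$ is the root of
\begin{equation}\label{deftau}
(L+1)^2\tau=A(1-\tau)(1+L\tau).
\end{equation}
Denote $\Rc=r(\tau)$ and $\Ec=G(\tau)-L\Rc$. Between $\Rc$ and capacity,
$E_L(R,A)$ equals the sphere-packing exponent, and at every rate random
coding gives
\begin{equation}\label{low1}
E_L(R,A)\ge G(\tau)-LR=\Ec+L(\Rc-R)
\end{equation}
(see \cite{Sh,SGB,Gal,ZV}). We ask how far below $\Rc$ this bound stays
exact.

For $L=1$ the question was studied in \cite{ABL,BM,BHL,Bur} by combining
the Kabatiansky--Levenshtein polynomials \cite{KL} with lower bounds for
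the probability of a union. The widest interval in those papers is
Burnashev's \cite[Theorems 1, 2]{Bur}; it is recalled in remark 1. For
$L\ge2$ we know of no rate $0<R<\Rc$ at which $E_L(R,A)$ had been
determined.

Two obstacles appear when $L\ge2$. First, an error involves $L+1$
codewords, while linear programming controls only pairs. One can pass to
the neighbors of a codeword, as was done for the list-decoding radius of
binary codes in \cite{ABL2,Pol}. To meet (\ref{low1}), however, this step
must be made $L$ times with no loss in the exponent, although we cannot
choose the distance at which the neighbors are found. We show that
polynomials attaining the exponent of the Delsarte bound are majorized,
to exponential order, by the normalized volume of the intersection of two
spherical caps. This is the property that makes the step lossless.
Second, the probabilities of the resulting error events must be added. We
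do this with the Brunn--Minkowski inequality.

To state the results we need the exponent of the Delsarte bound for
spherical codes. After the bound of \cite{KL} had been improved in
\cite[Chapter 2]{OAI}, this exponent was found by Salmon \cite{Sal}; his
result is quoted below as theorem 3, and our proofs use it. Let $\sK,\sE$
be the complete elliptic integrals of modulus $k\in(0,1)$, and
$\sK',\sE'$ those of modulus $\sqrt{1-k^2}$. Define $F(s)$, $0<s<1$, by
\begin{equation}\label{defF}
s=\frac{\sK-\sE}{k\sK}\,,\qquad
F(s)=\frac12+\frac12\ln\frac{\sK}{\pi}+\frac14\ln k+
\frac{\sK\left[(1+k^2)\sK'-2\sE'\right]}{2\pi}\,,
\end{equation}
and $F(0)=0$. Next put
\begin{equation}\label{defPhi}
\Phi(r)=r-F(1-e^{-2r}),\qquad \cR_j(s)=r(s)-\Phi^{j}(r(s)),
\end{equation}
where $\Phi^j$ is the $j$-th iterate of $\Phi$. Thus $\cR_0=0$ and
$\cR_1=F$. By lemma 2 below, for $j\ge1$ the function $\cR_j$ is
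continuous and strictly increasing, and
\begin{equation}\label{propR}
F(s)\le\cR_j(s)\le jF(s),\qquad \cR_j(s)<r(s),\qquad 0<s<1.
\end{equation}
In particular, the interval in (\ref{exact}) always has positive length.

\medskip

{T h e o r e m\; 1}. {\it For all $A>0$ and $L\ge1$,
\begin{equation}\label{exact}
E_L(R,A)=\Ec+L(\Rc-R),\qquad \cR_L(\tau)\le R\le\Rc\,.
\end{equation}
If $0<R\le\cR_L(\tau)$ and $s_R$ is the root of $\cR_L(s_R)=R$, then}
\begin{equation}\label{upper}
E_L(R,A)\le G(s_R)-LR.
\end{equation}

\medskip

{\it Remark} 1. The two bounds of \cite{KL} are
$$
\begin{gathered}
H(s)=(1+t)\ln(1+t)-t\ln t,\qquad 1+2t=(1-s^2)^{-1/2},\\
H^*(s)=\min_{0<\sigma\le s}\{H(\sigma)+r(s)-r(\sigma)\}.
\end{gathered}
$$
Below $\Rc$, theorems 1 and 2 of \cite{Bur} are the relations
(\ref{exact}), (\ref{upper}) for $L=1$, with $H^*$ in place of $\cR_1=F$.
The polynomials of \cite[Chapter 2]{OAI} show that $F<H$ on $(0,1)$.
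Since $r-F$ increases (lemma 2), also $F<H^*$. Hence for every $A$ the
interval (\ref{exact}) is strictly longer than that of \cite{Bur}, and
the upper bound is strictly smaller at all positive rates to the left of
the latter. For $A=8/3$, where $\Rc\approx0.3466$, the left end moves from
$0.2779$ to $0.2749$ (see \cite[Table 2]{Sal}).

{\it Remark} 2. The interval (\ref{exact}) has length $\Phi^L(\Rc)$. For
$L=1$ and $A\to\infty$ this tends to $\frac12\ln(\pi/e)\approx0.0724$
\cite[Remark 1.3]{Sal}, against $0.0687$ in \cite{Bur}. For $L=2$ and
$L=3$ the limits exceed $0.042$ and $0.030$, as follows from $F\le H$.

\medskip

For long lists the interval can be extended further.

\medskip

{T h e o r e m\; 2}. {\it If $\tau\le1/20$, then the equality in}
(\ref{exact}) {\it also holds for}
\begin{equation}\label{exact2}
-\frac L2\ln(1-\tau^2)+200\,\tau^2\ln^3\frac1\tau\le R\le\Rc\,.
\end{equation}

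\medskip

To see how much room is left, compare this with the expurgation bound
\cite{ZV}:
\begin{equation}\label{low2}
E_L(R,A)\ge G(s)-LR\quad\mbox{for}\quad
R=R_{\rm low}(s)=r(s)-\frac{\ln(1+Ls)}{2L}\,,\quad 0<s\le\tau.
\end{equation}
It shows that the equality in (\ref{exact}) fails for
$0<R<R_{\rm low}(\tau)$. Fix $A$ and let $L\to\infty$. Then
$\tau\sim A/L^2$, and $\Rc$, the left end of (\ref{exact2}), and
$R_{\rm low}(\tau)$ are asymptotic to
$$
\frac{A}{2L^2}\,,\qquad\frac{A^2}{2L^3}\,,\qquad\frac{A^2}{4L^3}\,,
$$
respectively. So theorem 2 is asymptotically within a factor 2 of the best
possible. At positive rates to the left of both our intervals the function
$E_L(R,A)$ remains undetermined.

In \S\,2 we bound $\Pe$ below by a sum over sets of $L+1$ codewords
(proposition 1). In \S\,3 such sums are estimated by means of the code
spectrum (proposition 2). Theorems 1 and 2 are proved in \S\,4 and \S\,5.
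The Appendix contains the proofs of lemmas 2 and 3 and, for completeness,
of (\ref{low1}) and (\ref{low2}).

\sect{\S\;2. Additive bound for list decoding}

Let $\varphi$ be the standard Gaussian density on ${\mathbb R}^n$ and
$p_i(y)=\varphi(y-x_i)$. The symbols $\bP_i,\bE_i$ refer to the density
$p_i$. Outside a null set, which we ignore, the numbers $p_i(y)$ are
distinct. We order them as $p_{(1)}>p_{(2)}>\ldots$, and let $\nu_i(y)$ be
the number of $l$ with $p_l(y)>p_i(y)$. Then
\begin{equation}\label{defB}
M\Pe(\cC)=\sum_i\bP_i\{\nu_i\ge L\}\le
B:=\sum_i\bE_i\binom{\nu_i}{L}=\sum_S\int\min_{x_i\in S}p_i(y)\,dy.
\end{equation}
In this section $S$ runs over the subsets of $\cC$ with $L+1$ elements.

Let the smallest ball containing $S$ have center $o_S$ and radius
$\sqrt{nu_S}$. Its center is a convex combination $\sum\alpha_ix_i$ of
points of $S$ on its boundary. Therefore, with $d_{il}=\|x_i-x_l\|^2$,
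\begin{equation}\label{cheb}
\sum_i\alpha_i\|y-x_i\|^2=\|y-o_S\|^2+nu_S,\qquad
nu_S=\sum_{i<l}\alpha_i\alpha_ld_{il}.
\end{equation}
In particular $\|o_S\|^2=n(A-u_S)$, and
\begin{equation}\label{minp}
\min_{x_i\in S}p_i(y)\le e^{-nu_S/2}\varphi(y-o_S).
\end{equation}
Conversely, $p_i(o_S+\xi)\ge e^{-nu_S/2}\varphi(\xi)e^{(\xi,x_i-o_S)}$ for
$x_i\in S$. By Jensen's inequality,
\begin{equation}\label{defU}
e^{-(L+1)\sqrt{An}}\,U\le B\le U,\qquad U=U(\cC):=\sum_Se^{-nu_S/2}.
\end{equation}
We shall also use the identity
\begin{equation}\label{geo}
\int\prod_{x_i\in S}p_i(y)^{1/(L+1)}dy=
\exp\Big\{-\frac1{2(L+1)^2}\sum_{i<l}d_{il}\Big\},
\end{equation}
where the sum is over the pairs in $S$.

\medskip

{P r o p o s i t i o n\; 1}. {\it Fix $A$, $L$ and $\eta>0$. If
$\ln M=O(n)$ and
\begin{equation}\label{hyp}
\bP_i\{\nu_i\ge L\}\le e^{-n(\Ec+\eta)}\qquad\mbox{for all }i,
\end{equation}
then $\Pe(\cC)\ge e^{-o(n)}U(\cC)/M$.}

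\medskip

{\it Remark} 3. For $L=1$ a bound of this kind is stated in
\cite[Proposition 3]{Bur} with no hypothesis on the code. Some hypothesis
is needed. A typical random code with rate between $\Rc$ and capacity
attains the sphere-packing exponent, which exceeds the exponent
$G(\tau)-R$ of its union bound. We do not use that proposition, but we take
from its proof the idea that the words competing at one output form an
almost regular simplex. The use of Ramsey's theorem to extract a simplex is
familiar from zero-rate bounds for lists \cite{Bli}.

\medskip

{L e m m a\; 1}. {\it There are an integer $J>L$ and numbers $c>0$, $n_0$,
depending only on $A,L,\eta$, such that for $n\ge n_0$ the condition}
(\ref{hyp}) {\it implies}
$$
\sum_i\bP_i\{\nu_i=J\}\le e^{-cn}U.
$$

{P r o o f}. We may assume $M>J$; the left-hand side is then
$\int p_{(J+1)}dy$. We shall choose a small $h\in(0,1)$, then a small
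$\delta>0$, then $J$. The constants in $O(\delta)$ depend only on $A$ and
$L$, and $a\approx b$ means $a=b+O(\delta)n$.

{\it Exceptional outputs.} Call $y$ typical for $S$ if
$$
\left|\,\|y-x\|^2-\|o_S-x\|^2-n\right|\le\delta n\qquad
\mbox{for all }x\in S\cup\{0\}.
$$
Under the density $\varphi(y-o_S)$ this fails with probability at most
$e^{-c_1n}$, where $c_1=c_1(\delta,A,L)>0$ and $n$ is large. Discard each
$y$ that is not typical for some $S$ contained in its $J+1$ most likely
words. By (\ref{minp}), these $y$ contribute at most $e^{-c_1n}U$ to
$\int p_{(J+1)}dy$. Discard also each $y$ with
$p_{(J+1)}\le e^{-\delta n}p_{(L+1)}$. These contribute at most
$e^{-\delta n}B\le e^{-\delta n}U$.

{\it A simplex.} For $u\in\{0,\delta,2\delta,\ldots\}$ call a set of
codewords $u$-regular if all its pairs satisfy
$$
u\le\frac{L\,d_{il}}{2(L+1)n}<u+\delta.
$$
At most $2A/\delta+1$ values of $u$ occur. If $S$ is $u$-regular, then
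$u\le u_S\le u+\delta$. Here the upper bound follows from (\ref{cheb}),
and the lower bound holds because $nu_S$ is at least the mean squared
distance of $S$ from its centroid.

By Ramsey's theorem we can choose $J$ so that, for every $y$, the words of
ranks $L+1,\ldots,J+1$ contain a regular set $T$ with
$|T|\ge L+1+1/\delta$. Let $Y=Y(i,u)$ be the set of remaining $y$ for which
there is such a $T$ that is $u$-regular and contains $x_i$. These sets
cover the remaining outputs, and on $Y$ we have $p_{(J+1)}\le p_i$ and
$\nu_i\ge L$. Put $U_i=\sum_{S\ni x_i}e^{-nu_S/2}$. Since
$\sum_iU_i=(L+1)U$, it suffices to prove, with some
$c_2=c_2(A,L,\eta)>0$, that
\begin{equation}\label{goal}
\bP_i(Y)\le e^{-c_2n}U_i.
\end{equation}

Assume that $Y$ has positive volume. Take $y\in Y$ and a corresponding set
$T$. The squared distances from $y$ to the words of $T$ differ by at most
$2\delta n$. Typicality for one $S\subset T$ therefore gives
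$$
\|y-x\|^2\approx n(1+u)\quad(x\in T),\qquad \|y\|^2\approx n(1+A-u).
$$
Let $\bar x$ be the centroid of $T\setminus\{x_i\}$. The mean squared
distance of these words from $\bar x$ is $\approx n(u+u/L)$. Hence
$$
\|\bar x\|^2\approx n\Big(A-u-\frac uL\Big),\qquad
\|x_i-\bar x\|^2\approx n\Big(u+\frac uL\Big),\qquad
\|y-\bar x\|^2\approx n\Big(1-\frac uL\Big),
$$
and $(y,\bar x)\approx n(A-u)$. For the point $o=(x_i+L\bar x)/(L+1)$ we get
\begin{equation}\label{defg}
\|y-o\|^2\approx ng^2,\qquad g^2=1-\frac u{L+1}\,.
\end{equation}
The inequality $(y,\bar x)^2\le\|y\|^2\|\bar x\|^2$ becomes
$$
u^2-(A+L+1)u+LA\ge-O(\delta).
$$
This quadratic is negative at $u=A$ and at $u=L$. By (\ref{deftau}) its
smaller root is $u_1=AL(1-\tau)/(L+1)$, so $u_1<L$. Since $u\le A$, we
conclude that $u\le u_1+O(\delta)$. For small $\delta$ we thus have $u<L$
and $(L+1)^{-1/2}\le g\le1$. As a function of $u$, the quantity
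$u/2+\ln g$ increases on $[0,L]$. At $u_1$ we have $g^2=1/(1+L\tau)$, so its
value there is $\Ec$. Consequently
\begin{equation}\label{psi}
u/2+\ln g\le\Ec+O(\delta).
\end{equation}

{\it Enlargement of $Y$.} Let $Y$ have the volume of a ball of radius
$\varrho\sqrt n$. On $Y$ we have
$p_i=(2\pi)^{-n/2}e^{-n(1+u+O(\delta))/2}$, so
$\ln\bP_i(Y)\approx n(\ln\varrho-u/2)$. By (\ref{hyp}) and (\ref{psi}),
$1/\varrho\ge ge^{\eta/2}$ if $\delta$ is small. By the Brunn--Minkowski
inequality, the $h\sqrt n$-neighborhood of $Y$ has volume at least
$(1+hge^{\eta/2})^n\,{\rm vol}\,Y$.

Let $Q(y')$ be the sum of the products
$\prod_{x_l\in S}p_l(y')^{1/(L+1)}$ over all $u$-regular $S\ni x_i$. By
(\ref{geo}), $\int Q\,dy'\le e^{\delta n}U_i$. For $y\in Y$ and $T$ as
above, $Q(y')$ is at least the geometric mean of its terms with
$S\subset T$. That mean is a constant multiple of $e^{-\|y'-o\|^2/2}$, and
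at $y'=y$ it is at least $e^{-\delta n}p_i(y)$. By (\ref{defg}),
$$
Q(y')\ge p_i(y)\,e^{-n[hg+h^2/2+O(\delta)]}\qquad
\mbox{if }\|y'-y\|\le h\sqrt n.
$$
Integration over the neighborhood of $Y$ gives
$$
\frac1n\ln\frac{U_i}{\bP_i(Y)}\ge
\ln(1+hge^{\eta/2})-hg-\frac{h^2}2-O(\delta)\ge
\frac{h(e^{\eta/2}-1)}{\sqrt{L+1}}-h^2e^{\eta}-O(\delta).
$$
Choosing $h$ and then $\delta$ small enough, we obtain (\ref{goal}). \eop

{P r o o f \, o f \, p r o p o s i t i o n \, 1}. Let $m\ge J$, and keep
each codeword independently with probability $1/m$. Every subcode satisfies
(\ref{hyp}), and the mean of its sum (\ref{defU}) is $m^{-L-1}U$. If
$m\le\nu\le2m$, then exactly $J$ out of $\nu$ given words are kept with
probability at least $J^{-J}(1-1/m)^{2m}\ge J^{-J}/16$. Averaging lemma 1
over the subcodes, we find
$$
\sum_i\bP_i\{m\le\nu_i\le2m\}\le16J^Jm^{-L}e^{-cn}U.
$$
Multiply by $(2m)^L$ and sum over the $O(n)$ values
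$m=J,2J,4J,\ldots$ not exceeding $M$. By (\ref{defU}), the events
$\{\nu_i\ge J\}$ contribute $O(n)e^{-cn}U=o(B)$ to $B$. The events
$\{\nu_i<J\}$ contribute at most $J^LM\Pe(\cC)$. Hence
$M\Pe(\cC)\ge(1-o(1))J^{-L}B\ge e^{-o(n)}U$. \eop

\sect{\S\;3. Code spectrum and sets of $L+1$ codewords}

In this section a code is a family $\cC=(v_1,\ldots,v_M)$ of unit vectors
in ${\mathbb R}^n$, with repetitions allowed. We consider sequences of
codes in which $n$ runs through any infinite set. Let $P_j$ be the
Gegenbauer polynomials of $S^{n-1}$, normalized by $P_j(1)=1$.

\medskip

{T h e o r e m\; 3} (Salmon \cite[Theorem 1.1]{Sal}). {\it Fix $0<s<1$.
Consider the polynomials $f=\sum_jf_jP_j$ with $f_0=1$, all $f_j\ge0$, and
$f\le0$ on $[-1,s]$. The infimum of $f(1)$ over them is $e^{nF(s)+o(n)}$.}

\medskip

The next two lemmas are proved in the Appendix.

\medskip

{L e m m a\; 2}. {\it The function $\Phi$ is continuous on $[0,\infty)$,
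$\Phi(0)=0$, and $0<\Phi'(r)<1$ for $r>0$.}

\medskip

It follows that for $j\ge1$ both $\Phi^j(r)$ and $r-\Phi^j(r)$ are positive
and strictly increasing in $r>0$. Writing $r-\Phi^j(r)$ as a telescoping
sum gives (\ref{propR}).

\medskip

{L e m m a\; 3}. {\it Let $0<s<1$ and $\liminf n^{-1}\ln M>F(s)$. Along a
subsequence there are intervals $I_n\subset[s,1]$, shrinking to a point
$\rho$, with the following property. Let $D_i$ be the number of $l\ne i$
with $(v_i,v_l)\in I_n$, and let $D$ be the mean of the $D_i$. Put
\begin{equation}\label{defs'}
m=\frac{1-\rho}{1+\rho}\,,\qquad s'=\frac{sm}{1-s}\,.
\end{equation}
Then
\begin{equation}\label{spec}
D\ge Me^{-nW-o(n)},\qquad W=\min\{F(s),\;r(s)-r(s')\}.
\end{equation}
If $s\le1/20$ and $\rho<1$, the same holds with}
\begin{equation}\label{spec2}
W=\min\{F(s),\;r(s)-r(s')-\kappa^2/4\},\qquad
\kappa=\min\{\rho-s,\;s/4\}.
\end{equation}

\medskip

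To exponential order, the cap $\{y\in S^{n-1}:(y,v)\ge\sqrt s\}$ has
normalized measure $e^{-nr(s)}$. Two such caps whose centers have inner
product $\rho$ meet in measure $e^{-n[r(s)+r(s')]}$. So (\ref{spec}) says
that the caps around the codewords overlap in pairs at least as much as
independent caps do, again to exponential order. We now extend this to
$j+1$ caps.

For a subfamily $S$ put
$$
z(S)=\min\{\|y\|^2:\ (y,v)\ge1\mbox{ for all }v\in S\}\in[1,\infty].
$$
The value of $z$ for a regular simplex with $j+1$ vertices and inner
product $s$ is
$$
z_j(s)=\frac{j+1}{1+js}<\frac1s\,.
$$
For $\varepsilon>0$ define
$$
\Sigma_j(\cC,s,\varepsilon)=
\sum_{|S|=j+1,\ z(S)\le z_j(s)+\varepsilon}[1-s\,z(S)]_+^{n/2}.
$$

{P r o p o s i t i o n\; 2}. {\it Let $j\ge0$, $0<s<1$ and
$\liminf n^{-1}\ln M>\cR_j(s)$. Then for every fixed $\varepsilon>0$}
\begin{equation}\label{caps}
\Sigma_j(\cC,s,\varepsilon)\ge e^{-o(n)}\big(Me^{-nr(s)}\big)^{j+1}.
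\end{equation}

{P r o o f}. For $j=0$ the left-hand side equals $Me^{-nr(s)}$. Let $j\ge1$
and argue by induction. It is enough to prove (\ref{caps}) along a
subsequence of any given subsequence, and for $\varepsilon$ so small that
$s(z_j(s)+\varepsilon)<1$. By (\ref{propR}), lemma 3 applies, and
$D\to\infty$. Write $r=r(s)$ and $r'=r(s')$. Call $i$ heavy if
$D_i\ge D/2$. Heavy indices account for at least half of $\sum_iD_i$, so
\begin{equation}\label{heavy}
\sum_{i\ {\rm heavy}}D_i^j\ge M(D/2)^j.
\end{equation}
We form sets $S$ from a heavy $v_i$ and $j$ of its $D_i$ neighbors. Each
$S$ is formed at most $j+1$ times.

\smallskip

{C a s e } $\rho=1$. Taking $y=(1+o(1))v_i$ shows that $z(S)=1+o(1)$ for
all these sets. Each has weight $e^{-nr+o(n)}$. As $W\le r$, the bound
(\ref{caps}) follows from (\ref{spec}) and (\ref{heavy}).

\smallskip

{C a s e } $\rho<1$. Project the neighbors of $v_i$ on the hyperplane
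orthogonal to $v_i$ and normalize them. This gives a code $\cC_i$ with $D_i$
words. Let $S'\subset\cC_i$ correspond to $S$, and let $y'\perp v_i$ attain
$z'=z(S')$. The vector $y=v_i+(\sqrt m+o(1))y'$ is admissible for $S$,
because $\rho+\sqrt m\sqrt{1-\rho^2}=1$. Hence, uniformly for bounded $z'$,
\begin{equation}\label{link}
z(S)\le1+mz'+o(1),\qquad 1-s(1+mz')=(1-s)(1-s'z').
\end{equation}
Since $\rho\ge s$, we have $s'\le s/(1+s)$, and therefore
\begin{equation}\label{side}
1+mz_{j-1}(s')=1+\frac{1-s}{s}\cdot\frac{js'}{1+(j-1)s'}\le z_j(s).
\end{equation}
From (\ref{link}), (\ref{side}) and $m\le1$ we obtain
\begin{equation}\label{step}
\Sigma_j(\cC,s,\varepsilon)\ge e^{-nr-o(n)}
\sum_{i\ {\rm heavy}}\Sigma_{j-1}(\cC_i,s',\varepsilon/2).
\end{equation}

We check that the codes $\cC_i$ are large enough. Put
$\bar r=\max\{\Phi(r),r'\}$, so that $W=r-\bar r$. By the monotonicity
properties stated after lemma 2,
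$$
\liminf\frac{\ln D}n>\bar r-\Phi^{j-1}(\Phi(r))\ge
\bar r-\Phi^{j-1}(\bar r)\ge r'-\Phi^{j-1}(r')=\cR_{j-1}(s').
$$
The induction hypothesis therefore gives
$\Sigma_{j-1}(\cC_i,s',\varepsilon/2)\ge e^{-o(n)}(D_ie^{-nr'})^j$. This is
uniform over heavy $i$, since we may apply it to the worst $i$ for each
$n$. It remains to substitute it in (\ref{step}) and to use (\ref{heavy}),
(\ref{spec}) and $W+r'\le r$. \eop

The proposition also bounds multiple packings of caps.

\medskip

{C o r o l l a r y}. {\it Fix $L\ge1$ and $0<s<1$, and let $\theta$ be the
acute angle with $\cos^2\theta=(1+Ls)/(L+1)$. If no closed cap of angular
radius $\theta$ contains more than $L$ codewords, then
$\limsup n^{-1}\ln M\le\cR_L(s)$.}

\medskip

Otherwise we could apply (\ref{caps}) along a subsequence, with a slightly
larger $s$, and find a set of $L+1$ words with
$z(S)\le z_L(s)=\cos^{-2}\theta$. The Blachman--Few bound \cite{BF} for
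this problem has the strictly larger exponent $r(s)$.

\sect{\S\;4. Proof of theorem 1}

The following statement serves for both theorems.

\medskip

{P r o p o s i t i o n\; 3}. {\it Let $0<R<\Rc$ and $0<s\le\tau$. Suppose
that} (\ref{caps}) {\it holds with $j=L$ for all $\varepsilon>0$ and all
sequences of codes with $n^{-1}\ln M\to R$. Then $E_L(R,A)\le G(s)-LR$.}

\medskip

{P r o o f}. Take $(R,A,n)$-codes $\cC$ whose error probability is at most
twice the infimum. Put $\eta=L(\Rc-R)/2$. The random coding argument for
(\ref{low1}) gives $\Pe(\cC)\le e^{-n(\Ec+2\eta)+o(n)}$. Let $\cC'$ consist
of the $\lceil M/2\rceil$ words with the smallest conditional error
probabilities. For large $n$ it satisfies (\ref{hyp}), and
$\Pe(\cC)\ge\Pe(\cC')/2$. By proposition 1,
$\Pe(\cC)\ge e^{-o(n)}U(\cC')/M$.

Scale $\cC'$ to the unit sphere. If $y$ attains $z=z(S)$, then
$\|v-y/z\|^2\le1-1/z$ for $v\in S$. Thus $u_S\le A(1-1/z)$, and
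$$
e^{-nu_S/2}\ge(1-sz)^{n/2}e^{-n\psi(z)},\qquad
\psi(z)=\frac A2\Big(1-\frac1z\Big)+\frac12\ln(1-sz),
$$
whenever $sz<1$. We have $\psi'(z)\ge0$ exactly when $sz^2/(1-sz)\le A$. By
(\ref{deftau}) and $s\le\tau$, this holds on $[1,z_L(s)]$. Applying
(\ref{caps}) and letting $\varepsilon\to0$, we get
$$
E_L(R,A)\le\psi(z_L(s))+(L+1)r(s)-LR.
$$
Here $1-1/z_L(s)=L(1-s)/(L+1)$ and $1-sz_L(s)=(1-s)/(1+Ls)$, so the
right-hand side equals $G(s)-LR$. \eop

By propositions 2 and 3, $E_L(R,A)\le G(s)-LR$ whenever $0<s\le\tau$ and
$\cR_L(s)<R<\Rc$. For $R\le\cR_L(\tau)$, letting $s\uparrow s_R$ gives
(\ref{upper}). For $\cR_L(\tau)\le R<\Rc$, letting $s\uparrow\tau$ and using
(\ref{low1}) gives (\ref{exact}). The point $R=\Rc$ follows from
(\ref{low1}), because $E_L$ is nonincreasing in $R$. \eop

\sect{\S\;5. Proof of theorem 2}

In proposition 2 each passage to the neighbors may lower the rate by as
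much as $F(s)$. For small $s$ this is much more than the loss
$\gamma(s)=-\frac12\ln(1-s^2)$ in a random code. The extra loss occurs only
if $\rho>s$, and then (\ref{spec2}) provides a surplus of neighbors. We
spend this surplus on continuing the induction with a smaller parameter.

For $0<s\le1/20$ put
$$
\cR_j^*(s)=j\gamma(s)+200s^2\ln^3(1/s).
$$
This function increases in $s$. In the same range the number $t$ of remark 1
is at most $s^2/3$, so
\begin{equation}\label{Fsmall}
F(s)\le H(s)\le t\ln(3/t)\le s^2\ln(1/s).
\end{equation}

{P r o p o s i t i o n\; 4}. {\it For $0<s\le1/20$, proposition} 2 {\it
remains true with $\cR_j^*(s)$ in place of $\cR_j(s)$.}

\medskip

{P r o o f}. Write $\ell=\ln(1/s)$. If $j\le200\ell^2$, then
$\cR_j(s)\le\cR_j^*(s)$ by (\ref{propR}) and (\ref{Fsmall}), and there is
nothing to prove. Let $j>200\ell^2$. We use induction on $j$ and keep the
notation of the proof of proposition 2. Lemma 3 applies by (\ref{Fsmall}),
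and the case $\rho=1$ is unchanged. So let $\rho<1$, and take $W$ from
(\ref{spec2}).

Put $X=[W-\gamma(s)]_+$, $s_1=s/(1+s)$ and $m_1=(1-s)/(1+s)$. Then
$r(s)-\gamma(s)=r(s_1)$ and $s'/s_1=m/m_1$. By convexity of the function
$r$,
\begin{equation}\label{X1}
X\le r(s_1)-r(s')\le\frac s2\Big(1-\frac m{m_1}\Big)=
\frac{s(\rho-s)}{(1+\rho)(1-s)}\le2s(\rho-s).
\end{equation}
Also $X\le s^2\ell$ by (\ref{Fsmall}). Together these give
$X\le4s\ell\kappa$. Define
$$
\Delta=\frac{2X}{(j-1)s}\le\frac s2\,,\qquad
s''=\min\{s',\,s-\Delta\}>0.
$$
Since $\gamma'\ge s/2$ on $[s/2,s]$,
$$
\liminf\frac{\ln D}n>\cR_j^*(s)-W\ge\cR_{j-1}^*(s)-X\ge
\cR_{j-1}^*(s-\Delta)\ge\cR_{j-1}^*(s'').
$$
So the induction hypothesis applies to the heavy codes $\cC_i$ with the
parameter $s''$.

We claim that (\ref{side}) persists in the form
\begin{equation}\label{side2}
1+mz_{j-1}(s'')\le z_j(s).
\end{equation}
Only the case $s''=s-\Delta$ is new. By (\ref{X1}),
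$m/m_1\le1-(j-1)\Delta$. Moreover,
$$
1+(j-1)s''\ge[1+(j-1)s_1]\,[1-(j-1)\Delta].
$$
Hence $mz_{j-1}(s'')\le m_1z_{j-1}(s_1)=z_j(s)-1$, which is (\ref{side2}).

It remains to account for the change from $s'$ to $s''$ in the weights. Put
$x=(s'-s'')/(1-s'')$. As $0\le s'-s''\le\Delta$, we have
$$
0\le jx\le2.5X/s\le10\ell\kappa\le2.5s\ell<1/2.
$$
The ratio $(1-s'z')/(1-s''z')$ is nonincreasing in $z'$ and equals $1-jx$
at $z'=z_{j-1}(s'')$. Also $e^{-2r(s'')}=e^{-2r'}/(1-x)$. Apply the
induction hypothesis with an arbitrarily small fixed $\varepsilon'$ in
place of $\varepsilon$, use (\ref{link}) and (\ref{side2}), and let
$\varepsilon'\to0$. We get
$$
\Sigma_j(\cC,s,\varepsilon)\ge e^{-nr-o(n)}
\left[\frac{1-jx}{(1-x)^j}\right]^{n/2}
\sum_{i\ {\rm heavy}}\big(D_ie^{-nr'}\big)^j.
$$
The expression in square brackets is at least
$(1-jx)e^{jx}\ge e^{-(jx)^2}\ge e^{-100\ell^2\kappa^2}$. By (\ref{heavy})
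and $W+r'\le r-\kappa^2/4$,
$$
\Sigma_j(\cC,s,\varepsilon)\ge e^{-o(n)}\big(Me^{-nr}\big)^{j+1}
e^{n\kappa^2(j/4-50\ell^2)}.
$$
The last factor is at least 1, since $j>200\ell^2$. \eop

Now let $\cR_L^*(\tau)\le R<\Rc$. Propositions 3 and 4 give
$E_L(R,A)\le G(s)-LR$ for all $0<s<\tau$. Letting $s\uparrow\tau$ and using
(\ref{low1}) proves theorem 2 for these $R$. The point $R=\Rc$ is covered
by theorem 1. \eop

\bigskip

\hfill{\large\sl APPENDIX}

\medskip

Bounding the Laplace transform of a Delsarte polynomial by a harmonic
function is the method of \cite[\S\S\,3, 4]{Sal}, where the extremal problem
is solved in elliptic integrals in order to prove the lower bound in
theorem 3. We need such a harmonic function explicitly, so we verify its
properties here. The additional ingredient is the comparison in part (d) of
lemma 4.

Let $s$ and $k$ be related by (\ref{defF}). The ratio $s/k$ is the mean of
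$\sin^2\theta$ under the density proportional to
$(1-k^2\sin^2\theta)^{-1/2}$ on $[0,\pi/2]$. Hence $s<k$ and $ds/dk>0$. Put
$$
b=\sK/\pi,\qquad a=kb,\qquad P(\lambda)=(\lambda^2+a^2)(\lambda^2+b^2).
$$
For $\Re\lambda\ge0$, with $\sqrt P>0$ on the positive axis, define
$$
w(\lambda)=\int_0^\lambda\frac{x^2+sab}{\sqrt{P(x)}}\,dx,\qquad
V_s(\lambda)=\Re\int_0^\lambda\frac{w(x)}x\,dx.
$$
Extend $V_s$ to ${\mathbb C}$ by reflection in the imaginary axis. For real
$\mu\ge0$ let
$$
V_0(\mu)=\max_{|q|<1}\Big\{\mu q+\frac12\ln(1-q^2)\Big\},\qquad
\mbox{so that}\quad \mu V_0'(\mu)=\sqrt{\mu^2+1/4}-1/2.
$$

{L e m m a\; 4}. {\it {\rm(a)} The function $V_s$ is continuous, and is
harmonic outside the set $\{i\eta:|\eta|\le a\mbox{ or }|\eta|\ge b\}$.
Moreover,
$$
V_s(i\eta)=0\quad(|\eta|\le a),\qquad
V_s(i\eta)=F(s)-\tfrac12-\tfrac12\ln|\eta|\quad(|\eta|\ge b),
$$
and $V_s(\lambda)=|\Re\lambda|+F(s)-\frac12-\frac12\ln|\lambda|+o(1)$ as
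$\lambda\to\infty$.

{\rm(b)} $V_s(\lambda+i\eta)\le V_s(\lambda)$ for $\lambda>0$ and real
$\eta$.

{\rm(c)} $\partial w(\lambda)/\partial s=ab\lambda/\sqrt{P(\lambda)}$.

{\rm(d)} The function
$\Gamma(\lambda)=s\lambda+V_0((1-s)\lambda)-V_s(\lambda)$ vanishes at $0$
and is nondecreasing for $\lambda\ge0$. If $s\le1/20$ and
$0\le\lambda\le s/4$, then $\Gamma(\lambda)\ge\lambda^2/4$.}

\medskip

{P r o o f}. (a) We follow $w(i\eta)$ for $\eta>0$. On $[0,a]$ it is
imaginary, and
$$
w(ia)=i[sa\sK-b(\sK-\sE)]=0.
$$
On $[a,b]$ it is real and decreasing, with
$$
dw=\frac{(sab-\eta^2)\,d\eta}{\sqrt{(\eta^2-a^2)(b^2-\eta^2)}}\,,\qquad
w(ib)=sa\sK'-b\sE'=-\frac12
$$
by Legendre's relation $\sE\sK'+\sE'\sK-\sK\sK'=\pi/2$. For $\eta>b$ its
increments are imaginary, so $\Re w=-1/2$ there. Since
$w'=1+O(\lambda^{-2})$, it follows that
\begin{equation}\label{winf}
w(\lambda)=\lambda-\frac12-\int_\lambda^\infty(w'(x)-1)\,dx=
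\lambda-\frac12+O(1/\lambda).
\end{equation}
At $i\eta$ the derivative of $V_s$ along the imaginary axis is
$\Re w/\eta$, and its normal derivative is ${\rm Im}\,w/\eta$. The latter
vanishes for $a<\eta<b$, so the reflected function is harmonic there.

All of (a) now follows once we compute $V_s(ib)$. Integrate by parts and
substitute $\eta=bd$, where $d={\rm dn}(x,\sqrt{1-k^2})$. This gives
$$
V_s(ib)=\int_a^b w(i\eta)\frac{d\eta}\eta=
b\int_0^{\sK'}(d^2-sk)\ln d\;dx.
$$
Write $\ln d=\frac12\ln k+\chi$. The constant contributes $\frac14\ln k$.
The substitution $x\to\sK'-x$ takes $d$ to $k/d$ and $\chi$ to $-\chi$.
Also $\chi'^2=1+k^2-d^2-k^2/d^2$ and $\chi''=k^2/d^2-d^2$, and $\chi'$
vanishes at both ends. So $\chi$ contributes
$$
-\frac b2\int_0^{\sK'}\chi''\chi\,dx=\frac b2\int_0^{\sK'}\chi'^2dx=
\frac b2\left[(1+k^2)\sK'-2\sE'\right].
$$
By (\ref{defF}), $V_s(ib)=F(s)-\frac12-\frac12\ln b$, as required.

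(b) In the right half-plane $V_s-\Re\lambda$ has logarithmic growth, so it
is the Poisson integral of $V_s(i\eta)$. Both this boundary function and the
Poisson kernel are even and nonincreasing in $|\eta|$. Their convolution is
therefore largest at $0$.

(c) Consider $\sqrt P\,\partial w/\partial s$ in the right half-plane. Near
each zero $\lambda_0$ of $P$, the difference $w-w(\lambda_0)$ is
$(\lambda-\lambda_0)^{1/2}$ times a function analytic in $\lambda$ and $s$.
The values $w(\lambda_0)\in\{0,-1/2\}$ do not depend on $s$. Hence our
product is bounded near these zeros. By the description of $w(i\eta)$ above,
it is imaginary on the rest of the imaginary axis. By reflection it extends
to an entire function. This function is $O(|\lambda|)$ by (\ref{winf}) and
vanishes at $0$, so it is a multiple of $\lambda$. The coefficient is $ab$,
because $w'(0)=s$.

(d) For real $\lambda$ we have
\begin{equation}\label{Pineq}
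P(\lambda)=(\lambda^2+ab)^2+(b-a)^2\lambda^2.
\end{equation}
Fix $\mu>0$ and put $\lambda=\mu/(1-s)$. By (c) and (\ref{Pineq}),
$$
\frac d{ds}\,[w(\lambda)-\lambda]=
\frac\lambda{1-s}\left(\frac{\lambda^2+ab}{\sqrt{P(\lambda)}}-1\right)\le0.
$$
As $s\to0$ we have $a\to0$, $b\to1/2$, and
$w(\lambda)\to\sqrt{\mu^2+1/4}-1/2$. Therefore
$w(\lambda)\le s\lambda+\mu V_0'(\mu)$ for every $s$. This is the inequality
$\Gamma'(\lambda)\ge0$.

Finally, $w'\le s+\lambda^2/(ab)$ and $ab\ge k/4\ge s/4$. So for
$0\le\lambda\le s/4$ we have
$V_s(\lambda)\le s\lambda+4\lambda^3/(9s)\le s\lambda+\lambda^2/9$. If also
$s\le1/20$, then taking $q=\mu=(1-s)\lambda$ gives
$V_0(\mu)\ge0.49\mu^2\ge0.44\lambda^2$. Hence
$\Gamma(\lambda)\ge\lambda^2/4$. \eop

{P r o o f \, o f \, l e m m a \, 2}. As $k\to0$ we have $\sK\to\pi/2$,
$\sE'\to1$ and $\sK'=\ln(4/k)+o(1)$, so $F(s)\to0$. By parts (a) and (c) of
lemma 4,
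$$
F'(s)=\int_0^\infty\frac{ab\,d\lambda}{\sqrt{P(\lambda)}}>0.
$$
By (\ref{winf}), $\int_0^\infty(1-w')\,d\lambda=1/2$. Hence, at $r=r(s)$,
$$
\Phi'(r)=1-2(1-s)F'(s)=
2\int_0^\infty\left(1-\frac{\lambda^2+ab}{\sqrt{P(\lambda)}}\right)d\lambda.
$$
The first expression is less than 1, and the second is positive by
(\ref{Pineq}). \eop

{P r o o f \, o f \, l e m m a \, 3}. Take polynomials $f$ from theorem 3
with $f(1)=e^{nF(s)+o(n)}$. Note that $|f|\le f(1)$ on $[-1,1]$. Let
$\omega(t)=c_n(1-t^2)^{(n-3)/2}$, where $c_n\asymp\sqrt n$, be the density
of the inner product of two independent uniform unit vectors. Put $N=n-2$
and
$$
\|f\|=\int_{-1}^1|f|\,\omega\,dt,\qquad
\hat f(\lambda)=\int_{-1}^1f(t)e^{N\lambda t}\omega(t)\,dt.
$$
Since $1\le\|f\|\le f(1)$, we may pass to a subsequence on which
$N^{-1}\ln\|f\|\to\beta\ge0$. The function
$\zeta=N^{-1}\ln(|\hat f|/\|f\|)$ is subharmonic, and
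$\zeta(\lambda)\le|\Re\lambda|$. Gegenbauer's integral reads
$$
\int_{-1}^1P_j(t)e^{ixt}\omega(t)\,dt=
i^j\,(N/2)!\,(2/x)^{N/2}J_{j+N/2}(x),\qquad x>0,
$$
and the Bessel function here has modulus at most 1. Since
$\sum_jf_j=f(1)$, Stirling's formula gives, uniformly in $\eta\ne0$,
$$
\zeta(i\eta)\le F(s)-\beta-\tfrac12-\tfrac12\ln|\eta|+o(1).
$$

Let $\sigma\in(0,s]$ satisfy $F(\sigma)\ge F(s)-\beta$. By lemma 4(a), the
function $\zeta-V_\sigma$ is at most $o(1)$ on the slits and is subharmonic
off them. At infinity it is bounded above by $O(\ln|\lambda|)$. The domain
omits a half-line, so the Phragm\'en--Lindel\"of principle gives
$\zeta\le V_\sigma+o(1)$ uniformly on ${\mathbb C}$.

For fixed $\lambda>0$ use the inversion formula
$$
f(t)\omega(t)e^{N\lambda t}=
\frac N{2\pi}\int_{-\infty}^\infty\hat f(\lambda+i\eta)e^{-iN\eta t}d\eta.
$$
By lemma 4(a), $e^{4V_\sigma(\lambda+i\eta)}$ is integrable in $\eta$.
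Together with lemma 4(b) this yields, uniformly in $t$,
\begin{equation}\label{tail}
|f(t)|\,\omega(t)\le\|f\|\,e^{N[V_\sigma(\lambda)-\lambda t+o(1)]}.
\end{equation}
Suppose that $\beta>0$. Then we may take $\sigma<s$. Since
$V_\sigma(\lambda)=\sigma\lambda+o(\lambda)$ as $\lambda\downarrow0$, the
bound (\ref{tail}) with small $\lambda$ gives
$\int_s^1|f|\,\omega\,dt=o(\|f\|)$. But $f$ has positive mean and is
nonpositive on $[-1,s]$, so this integral is at least $\|f\|/2$. Hence
$\beta=0$, and we use (\ref{tail}) with $\sigma=s$.

Since the $P_j$ are positive definite, $\sum_{i,l}f((v_i,v_l))\ge M^2$. The
diagonal terms add up to $Mf(1)=o(M^2)$. Divide $[s,1]$ into $n$ equal
intervals. The pairs $i\ne l$ with inner product in one of them, $I_n$,
contribute at least $M^2/(2n)$. Thus
$$
D\,\sup_{I_n}|f|\ge\frac M{2n}\,.
$$
Pass to a subsequence on which $I_n$ shrinks to a point $\rho$. It remains
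to bound $\sup_{I_n}|f|$ by $e^{nW+o(n)}$. The bound by $f(1)$ accounts for
the entry $F(s)$ in $W$. It also settles the case $\rho=1$, where $s'=0$
and $F(s)<r(s)$.

Let $\rho<1$, and put
$$
q=\frac{\rho-s}{1-s}\,,\qquad
\lambda=\frac q{(1-s)(1-q^2)}\ge\rho-s.
$$
The maximum defining $V_0((1-s)\lambda)$ is attained at this $q$, so
$$
V_s(\lambda)-\lambda\rho=\frac12\ln(1-q^2)-\Gamma(\lambda).
$$
By (\ref{tail}) (letting $\lambda\downarrow0$ if $\rho=s$),
$$
\limsup\frac1n\ln\sup_{I_n}|f|\le
\frac12\ln\frac{1-q^2}{1-\rho^2}-\Gamma(\lambda)=
r(s)-r(s')-\Gamma(\lambda).
$$
By lemma 4(d), $\Gamma(\lambda)\ge0$, and for $s\le1/20$ we have
$\Gamma(\lambda)\ge\Gamma(\kappa)\ge\kappa^2/4$. This proves (\ref{spec})
and (\ref{spec2}). \eop

{P r o o f \, o f \, f o r m u l a s \, (\ref{low1}), (\ref{low2})}. Choose
$2M$ words independently and uniformly on the sphere. For a set of $L+1$
words, the off-diagonal entries of the normalized Gram matrix $\Lambda$
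have density $n^{O(1)}(\det\Lambda)^{(n-L-2)/2}$. Let $x$ be their mean.
Concavity of $\ln\det$ and averaging over permutations give
$\det\Lambda\le(1-x)^L(1+Lx)$. By (\ref{geo}), the set contributes at most
$\exp\{-nAL(1-x)/(2(L+1))\}$ to $B$. Hence
$\bE B\le M^{L+1}e^{-nG(\tau)+o(n)}$, and (\ref{low1}) follows from
(\ref{defB}).

Now let $R=R_{\rm low}(s)$ with $s<s+\varepsilon<\tau$. The expected number
of sets with $x>s+\varepsilon$ is $o(M)$. Delete one word from each of them.
The remaining sets contribute on average at most
$M^{L+1}e^{-nG(s+\varepsilon)+o(n)}$ to $B$. Letting $\varepsilon\to0$ gives
(\ref{low2}) for $s<\tau$; the case $s=\tau$ is (\ref{low1}). \eop

\begin{thebibliography}{99}

\bibitem{Sh} C. E. Shannon, Probability of error for optimal codes in a
Gaussian channel, {\it Bell Syst. Tech. J.}, 38 (1959), 611--656.

\bibitem{SGB} C. E. Shannon, R. G. Gallager, E. R. Berlekamp, Lower bounds
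to error probability for coding on discrete memoryless channels, I, II,
{\it Inform. Control}, 10 (1967), 65--103, 522--552.

\bibitem{Gal} R. G. Gallager, {\it Information Theory and Reliable
Communication}, Wiley, 1968.

\bibitem{ZV} Y. Zhang, S. Vatedka, Multiple packing: lower bounds via error
exponents, {\it IEEE Trans. Inform. Theory}, 70 (2024).

\bibitem{ABL} A. Ashikhmin, A. Barg, S. Litsyn, A new upper bound on the
reliability function of the Gaussian channel, {\it IEEE Trans. Inform.
Theory}, 46 (2000), 1945--1961.

\bibitem{BM} A. Barg, A. McGregor, Distance distribution of binary codes
and the error probability of decoding, {\it IEEE Trans. Inform. Theory}, 51
(2005), 4237--4246.

\bibitem{BHL} Y. Ben-Haim, S. Litsyn, Improved upper bounds on the
reliability function of the Gaussian channel, {\it IEEE Trans. Inform.
Theory}, 54 (2008), 5--12.

\bibitem{Bur} M. V. Burnashev, Code spectrum and reliability function:
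Gaussian channel, {\it Probl. Inform. Transm.}, 43 (2007), no. 2;
arXiv:0706.0682.

\bibitem{KL} G. A. Kabatiansky, V. I. Levenshtein, On bounds for packings
on a sphere and in space, {\it Probl. Inform. Transm.}, 14 (1978), 1--17.

\bibitem{ABL2} A. Ashikhmin, A. Barg, S. Litsyn, A new upper bound on codes
decodable into size-2 lists, in {\it Numbers, Information and Complexity},
Kluwer, 2000.

\bibitem{Pol} Y. Polyanskiy, Upper bound on list-decoding radius of binary
codes, {\it IEEE Trans. Inform. Theory}, 62 (2016), 1119--1128.

\bibitem{OAI} OpenAI, {\it Ten Advances in Mathematics and Theoretical
Computer Science}, 2026.

\bibitem{Sal} A. Salmon, The rate of the Delsarte bound for binary codes
and spheres, arXiv:2610.21263, 2026.

\bibitem{Bli} V. M. Blinovsky, Error probability exponent of list decoding
at low rates, {\it Probl. Inform. Transm.}, 37 (2001), no. 4.

\bibitem{BF} N. M. Blachman, L. Few, Multiple packing of spherical caps,
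{\it Mathematika}, 10 (1963), 84--88.

\end{thebibliography}

\end{document}
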